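# When performative hiring improves the labor force: sharp bounds and exact conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Somerstep, Sun and Ritov showed that, under restrictions on wages and payoffs, an employer who anticipates workers' investments in the two-level Coate–Loury market obtains more utility and a more skilled labor force than one who only reacts. We remove the restrictions, determine when the comparison is strict, and replace their utility ratio by the best possible constant. We then determine how far the skill comparison extends to arbitrary skill sets, including continua. Anticipation never lowers mean productivity, whatever the workers' costs, if and only if the employer always prefers more skilled applicants and some test score carries no information about skill. A stronger condition characterizes the markets in which no individual worker loses skill. Finally, in the continuous market that those authors simulated, anticipation can strictly reduce the share of qualified workers.

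## 1 Introduction

A hiring standard sorts today's applicants, and it also sets the return to becoming skilled. An employer who repeatedly refits the standard to the applicant pool accounts only for the first effect, and can settle only at a *stable* policy. An employer who accounts for both deploys an *optimal* policy.

Somerstep, Sun and Ritov (2024), henceforth SSR, compare the two in the model of Coate and Loury (1993). Let $w$ be the wage, $M_G$ the largest training cost, and $p_+,p_-$ the gain from a skilled hire and the loss from an unskilled one. Suppose some threshold separates the pass rates of the two skill levels by more than $\delta_1$, and the likelihood ratio of the test exceeds $\delta_2$. Their main result (Theorem 3.1) assumes $w>M_G/\delta_1$ and $p_+>p_-/(\delta_1\delta_2)$. It concludes that optimal policies induce more skilled workers than stable ones, and that stable policies earn at most a fraction $1/(1+\delta_1)$ of the optimal utility. For continuous skills they give simulations.

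This paper sharpens that theorem and finds its range of validity.

1. With two skill levels, we obtain the exact worst-case utility ratio for all wages and payoffs (Theorem 3.1). The skill comparison needs none of SSR's restrictions. If costs have a positive density and hiring can be profitable, it is strict at every wage but one (Theorem 3.2).
2. With arbitrary skill levels, we give necessary and sufficient conditions for the skill comparison, both on average and worker by worker (Theorem 4.1). Under these conditions we determine whether workers gain or lose (Theorem 4.2). The conditions fail in SSR's simulated markets, and we prove a reversal in one of them (Proposition 4.3).

**Related Work**

*Performative prediction:* Stable and optimal policies were defined by Perdomo et al. (2020), and Miller et al. (2021) show that they can be far apart. Later work on SSR's reverse causal model studies estimation of the response map (Bracale et al., 2024) and long-term fairness (Somerstep, Ritov and Sun, 2024).

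*Classification with endogenous behavior:* With two behaviors, Jung et al. (2020) show that compliance is maximized by the threshold at which the two score densities cross. Penn and Patty (2026) allow $N$ behaviors and show, under a Chebyshev condition on the densities, that some optimal rule has at most $N-1$ cuts. These results describe the commitment optimum, whereas we compare it with all stable policies. Si and Zhou (2026) compare standards with and without commitment in a signaling model.

*Economic models of standards:* The closest work besides SSR is Taylor and Yildirim (2011). In a model with two project qualities, they show that an evaluator without commitment is too stringent with low-ability agents and too lenient with high-ability ones. The two-level form of the threshold comparison in Theorem 4.2, and the use of a neutral signal to organize it, should be credited to them. That commitment weakly helps a leader is classical (see von Stengel and Zamir, 2010). To our knowledge, the sharp constant and the characterizations for general skill sets are new.

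**Preliminaries**

Let $U(\theta,\theta')$ be the utility of policy $\theta$ on the population induced by $\theta'$, and let $U_{\rm perf}(\theta)=U(\theta,\theta)$. Optimal and stable policies are defined by
$$\theta_{\rm opt}\in\arg\max_\theta U_{\rm perf}(\theta),\qquad \theta_{\rm stab}\in\arg\max_\theta U(\theta,\theta_{\rm stab}).$$
Neither need be unique, and our comparisons concern all such pairs.

## 2 Reverse causal labor markets

Skills lie in a compact set $\mathcal Y\subset\mathbb R$ with extremes $\underline y<\bar y$. Hiring a worker of skill $y$ yields productivity $u(y)$. The employer sees only a score $X\in(0,1)$ with density $\phi(x\mid y)$. Real-valued scores are covered by a monotone change of variable. We assume throughout:

1. $u$ is continuous and strictly increasing, with $u(\underline y)<0<u(\bar y)$.
2. $\phi$ is positive and jointly continuous, and $\phi(x\mid y')/\phi(x\mid y)$ is strictly increasing in $x$ whenever $y'>y$.

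As in SSR, a policy is a threshold $\theta\in[0,1]$, and hired workers receive a wage $w>0$. An applicant's hiring probability and her value to the employer are
$$H_\theta(y)=\int_\theta^1\phi(x\mid y)\,dx,\qquad v_\theta(y)=u(y)H_\theta(y).$$
Both are jointly continuous, by Scheffé's lemma.

A worker is a lower semicontinuous cost function $c:\mathcal Y\to[0,\infty]$ that is finite somewhere. A *population* is a probability distribution over workers. A worker's welfare is
$$W_\theta=\max_y\,[wH_\theta(y)-c(y)],$$
and she chooses the largest maximizer $Y_\theta$. The employer's utility and the *mean productivity* of the labor force are
$$U(\theta,\theta')=\mathbb E\,v_\theta(Y_{\theta'}),\qquad S(\theta)=\mathbb E\,u(Y_\theta).$$
If $u(Y_\theta)=0$ almost surely, the employer is indifferent among all thresholds. We do not count such a $\theta$ as stable. This case cannot occur in either example below.

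**Example 2.1 (Coate and Loury, 1993).** Take $\mathcal Y=\{0,1\}$, $u(1)=p_+$ and $u(0)=-p_-$. Let $c(0)=0$, and let $c(1)$ have distribution function $G$. With $D(\theta)=H_\theta(1)-H_\theta(0)$, the skilled share is $\pi(\theta)=G(wD(\theta))$. Moreover
$$S(\theta)=\psi(\pi(\theta)),\qquad\text{where }\psi(q)=(p_++p_-)q-p_-.$$
Comparing mean productivities is therefore the same as comparing skilled shares.

**Example 2.2 (SSR, Section 4.1).** Take $\phi(x\mid y)=(y+1)x^y$ and $u(y)=ay-1$. Let $c(y)=\frac\gamma2(y-Y^{\rm base})^2$, with $Y^{\rm base}$ uniform on $[0,1]$. We use $\mathcal Y=[0,2]$, whose upper limit does not bind when $w\le\gamma$. Comparing mean productivities here means comparing mean skills.

## 3 Performative hiring with two skill levels

This section concerns Example 2.1.

### 3.1 Effects on employer utility

We keep SSR's description of the test:

1. $D(\tilde\theta)>\delta_1>0$ for some $\tilde\theta$.
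2. $\phi(x\mid1)/\phi(x\mid0)>\delta_2>0$ for all $x$.

These imply $\delta_1+\delta_2<1$. In place of their high-wage hypothesis we use any bound $G(wt)\ge q$, with $0<t\le\delta_1$ and $0\le q\le1$. It says that a gap of $t$ in pass rates persuades at least a share $q$ to train. Define
$$\bar U=\frac{p_+p_-(1-\delta_2)}{p_-+\delta_2p_+},\qquad L=p_+qt+\psi(q)\Big(1-\frac t{\delta_1}\Big),\qquad \rho=\frac{\bar U}{\max\{\bar U,L\}}.$$

**Theorem 3.1.** *Assume the two conditions above, $G(0)=0$, and $G(wt)\ge q$. For all stable and optimal policies:*

1. $U_{\rm perf}(\theta_{\rm stab})\le\rho\,U_{\rm perf}(\theta_{\rm opt})$.
2. $\pi(\theta_{\rm opt})-\pi(\theta_{\rm stab})\ge\max\{L-\bar U,0\}/(p_++p_-)$.

*For every choice of $p_\pm,w,\delta_1,\delta_2,t,q$ with $\delta_1+\delta_2<1$, the constant $\rho$ cannot be lowered, even for polynomial score densities and smooth cost distributions of bounded support.*

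Under SSR's hypotheses we may take $t=M_G/w<\delta_1$ and $q=1$. Then
$$\rho=\frac{p_-}{p_-+\delta_2p_+}\cdot\frac{1-\delta_2}{1-\frac{M_G}{w}\frac{1-\delta_1}{\delta_1}}<\frac{\delta_1}{1+\delta_1}\cdot\frac{1-\delta_2}{\delta_1}=\frac{1-\delta_2}{1+\delta_1}.$$
Thus Theorem 3.1 strictly improves their theorem wherever theirs applies. For $\delta_1=\delta_2=0.2$, $p_+=30p_-$ and $w=50M_G$, their constant is about $0.833$ and the sharp one is about $0.124$.

### 3.2 Effects on labor force skill and welfare

We now drop the conditions involving $\delta_1$ and $\delta_2$. Let $\theta_0$ be the score at which the two densities cross.

**Theorem 3.2.** *For all $w,p_+,p_-$ and $G$, either $\theta_{\rm opt}=\theta_{\rm stab}$ or $\pi(\theta_{\rm opt})>\pi(\theta_{\rm stab})$.*

*Suppose also that $G$ is continuous, $G(0)=0$, and $G$ has a positive derivative wherever $0<G<1$. Let $w^*$ be the unique solution of $G(w^*D(\theta_0))=p_-/(p_++p_-)$.*

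1. *The inequalities $\pi(\theta_{\rm opt})>\pi(\theta_{\rm stab})$ and $U_{\rm perf}(\theta_{\rm opt})>U_{\rm perf}(\theta_{\rm stab})$ hold for all pairs if and only if $\max U_{\rm perf}>0$ and $w\ne w^*$.*
2. *If $w<w^*$ and $\max U_{\rm perf}>0$, every worker strictly prefers every optimal policy to every stable policy.*
3. *If $w>w^*$, there is a stable policy that every worker strictly prefers to every optimal policy.*

This also replaces SSR's low-wage result, their Theorem 3.2. Its printed hypotheses allow $w=w^*$, so its strict inequality needs the exceptions in part 1.

The threshold $\theta_0$ gives the strongest incentive to train. Below the wage $w^*$, a reactive employer is more demanding than $\theta_0$, and lowering the bar helps both sides. Above $w^*$ the employer may be less demanding than $\theta_0$. Raising the bar then increases skill at the workers' expense.

## 4 Markets with general skill levels

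We return to the model of Section 2. The following conditions involve only the test and the productivity function.

- **(A) Alignment.** For every $\theta$, the value $v_\theta(y)$ is nondecreasing in $y$.
- **(N) Neutral score.** For some $\theta_0\in(0,1)$, the density $\phi(\theta_0\mid y)$ does not depend on $y$.
- **(I) Interval monotonicity.** For all $\theta<\theta'$, the probability $\mathbb P(\theta<X\le\theta'\mid y)$ is nondecreasing or nonincreasing in $y$.

### 4.1 Effects on labor force skill

**Theorem 4.1.** *Fix $\mathcal Y$, $u$, $\phi$ and $w>0$.*

1. *$S(\theta_{\rm opt})\ge S(\theta_{\rm stab})$ for every population and all stable and optimal policies if and only if (A) and (N) hold.*
2. *$Y_{\theta_{\rm opt}}\ge Y_{\theta_{\rm stab}}$ almost surely, for every population and all stable and optimal policies, if and only if (A) and (I) hold.*

With two skill levels all three conditions are automatic, which explains why the first assertion of Theorem 3.2 is unconditional. They can also hold on a continuum. Take $\mathcal Y=[0,1]$, $\phi(x\mid y)=1+y(2x-1)$ and $u(y)=ay-1$ with $a>1$. Then $H_\theta(y)=(1-\theta)(1+\theta y)$ is affine in $y$, the score $1/2$ is neutral, and $\partial_yv_\theta=(1-\theta)(a-\theta+2a\theta y)\ge0$.

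The test in this example is a mixture of two fixed densities, as in the spanning condition of Grossman and Hart (1983). Condition (N) allows more. With $z=x-\frac12$ and small $\epsilon>0$, the test $1+yz+\epsilon y^2z^2(3-20z^2)$ satisfies (N). It violates (I) on a short interval centered slightly to the left of $1/2$.

To see why (N) matters, suppose it fails. Then a small move of the threshold can encourage one kind of training while discouraging another. The employer weighs the two changes by $v_\theta$, whereas mean productivity weighs them by $u$. We show that these weights must disagree somewhere.

### 4.2 Effects on worker welfare

**Theorem 4.2.** *Assume (A) and (N). In any population, if $\theta_{\rm opt}\ne\theta_{\rm stab}$, then $S(\theta_{\rm opt})>S(\theta_{\rm stab})$ and exactly one of the following holds:*

1. *$\theta_{\rm stab}>\theta_0$ and $\theta_{\rm opt}<\theta_{\rm stab}$. Every worker strictly prefers the optimal policy.*
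2. *$\theta_{\rm stab}<\theta_{\rm opt}\le\theta_0$. Every worker strictly prefers the stable policy.*

*The second case requires $S(\theta_0)>0$, and $S(\theta_0)$ is nondecreasing in $w$.*

SSR observed in simulations that anticipation can raise skill while lowering worker welfare. Under (A) and (N), this happens precisely when the employer moves away from a stable threshold below the neutral score.

### 4.3 Tests without a neutral score

SSR's continuous simulations use Gaussian location tests and the test of Example 2.2. In both, $\log\phi(x\mid y)$ is strictly concave in $y$, so it cannot take the same value at three skill levels. Hence (N) fails, and by Theorem 4.1 anticipation lowers mean productivity in some population.

The populations in that proof have specially chosen costs. A reversal also occurs with SSR's quadratic costs and their own measure of skill, the qualified share $\mathbb P(u(Y_\theta)>0)$.

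**Proposition 4.3.** *In Example 2.2, for every sufficiently small $w/\gamma>0$ there are $a\in(1,2)$ and a stable policy whose qualified share strictly exceeds that of every optimal policy.*

## 5 Conclusion

With two skill levels, anticipation never lowers skill, and $\rho$ is the exact worst-case ratio of stable to optimal utility. With more levels, the guarantee for mean productivity survives exactly when the employer's preferences are aligned with skill and the test has a neutral score. Our results concern flat wages and threshold policies. We have not characterized the qualified share beyond two levels, nor treated the multi-cut rules of Penn and Patty (2026).

## A Worker and employer best responses

From here on we write $\theta_s,\theta_o$ for a stable and an optimal policy. Lemma A.1 is standard monotone comparative statics (Topkis, 1978). Lemma A.2 is the single-crossing argument of Karlin and Rubin (1956). Lemma A.3 is the usual revealed-preference comparison for a Stackelberg leader. We include their short proofs.

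Write $\theta\preceq\theta'$ if $H_{\theta'}-H_\theta$ is nondecreasing on $\mathcal Y$.

**Lemma A.1.** *Adding a continuous nondecreasing function to a worker's objective cannot lower her choice. In particular, $\theta\preceq\theta'$ implies $Y_\theta\le Y_{\theta'}$.*

*Proof.* Suppose the old choice is $y$ and the new one is $y'<y$. Then $y$ is at least as good as $y'$ under the old objective, and hence under the new one. This contradicts the choice of the largest maximizer. ∎

Put $g_\theta(x)=\mathbb E[u(Y_\theta)\phi(x\mid Y_\theta)]$. This function is continuous in $x$, and $U(\theta',\theta)=\int_{\theta'}^1g_\theta$.

**Lemma A.2.** *Suppose $u(Y_\theta)$ is not almost surely zero. Then $U(\cdot,\theta)$ has a unique maximizer, with $g_\theta<0$ to its left and $g_\theta>0$ to its right. In particular, such a $\theta\in(0,1)$ is stable if and only if $g_\theta(\theta)=0$.*

*Proof.* For $x<x'$, the ratio $r(y)=\phi(x'\mid y)/\phi(x\mid y)$ is positive and strictly increasing. There is $r_0>0$ such that $u(y)(r(y)-r_0)>0$ whenever $u(y)\ne0$. Indeed, if $u$ has a zero, take the value of $r$ there. Otherwise take $r_0$ strictly between the values of $r$ on the compact sets $\{u<0\}$ and $\{u>0\}$.

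Multiplying by $\phi(x\mid y)$ and taking expectations gives $g_\theta(x')>r_0g_\theta(x)$. Thus $g_\theta(x)\ge0$ implies $g_\theta(x')>0$, and the claims follow. ∎

**Lemma A.3.** *Under (A), if $Y_{\theta_o}\le Y_{\theta_s}$ almost surely, then $\theta_o=\theta_s$.*

*Proof.* Alignment, stability and optimality give, in turn,
$$U(\theta_o,\theta_o)\le U(\theta_o,\theta_s)\le U(\theta_s,\theta_s)\le U(\theta_o,\theta_o).$$
So $\theta_o$ maximizes $U(\cdot,\theta_s)$, and Lemma A.2 applies. ∎

## B Section 3 proofs

We use Theorem 4.2, whose proof in Appendix C depends only on Appendix A.

### B.1 Proof of Theorem 3.1

Let $F(\theta)=H_\theta(0)$ and $\bar\pi=p_-/(p_-+\delta_2p_+)$. Then
$$U_{\rm perf}=p_+\pi D+\psi(\pi)F,\qquad \bar U=\psi(\bar\pi)=p_+\bar\pi(1-\delta_2).\tag{1}$$
The first expression is nondecreasing in $\pi$.

*Stable policies.* If $\pi(\theta_s)=0$, then $U_{\rm perf}(\theta_s)\le0<\bar U$. Otherwise $\theta_s$ is interior, since $G(0)=0$, and
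$$p_+\pi(\theta_s)\phi(\theta_s\mid1)=p_-(1-\pi(\theta_s))\phi(\theta_s\mid0).$$
As SSR observe, this gives $\pi(\theta_s)<\bar\pi$. Since $p_-(1-\bar\pi)=\delta_2p_+\bar\pi$,
$$U_{\rm perf}(\theta_s)\le p_+\bar\pi\int_{\theta_s}^1[\phi(x\mid1)-\delta_2\phi(x\mid0)]\,dx\le\bar U.$$
The last step extends the positive integrand to $(0,1)$.

*Optimal policies.* If $L\le\bar U$, part 1 follows from optimality, and part 2 from Theorem 4.2. This covers all $q\le\bar\pi$, for which
$$L\le p_+\bar\pi t+\bar U(1-t/\delta_1)\le\bar U$$
because $\delta_1<1-\delta_2$.

Now let $L>\bar U$, so that $q>\bar\pi$ and $\psi(q)>0$. As a function of $F$, the gap $D$ is concave: its slope is the likelihood ratio minus one, which falls as $F$ rises. It vanishes at $F=1$ and exceeds $\delta_1$ at $F(\tilde\theta)$.

Set $\lambda=t/\delta_1$. The threshold with $F=\lambda F(\tilde\theta)+1-\lambda$ has $D\ge t$, $\pi\ge q$ and $F\ge1-\lambda$. By (1), $U_{\rm perf}(\theta_o)\ge L$, which proves part 1. By stability,
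$$0<L-\bar U\le U(\theta_o,\theta_o)-U(\theta_o,\theta_s)=(\pi(\theta_o)-\pi(\theta_s))\,[p_+H_{\theta_o}(1)+p_-H_{\theta_o}(0)].$$
The bracket lies in $[0,p_++p_-]$, which proves part 2.

*Sharpness.* We may assume $q\ge\bar\pi$, since raising $q$ to $\bar\pi$ strengthens the hypothesis and leaves $\rho=1$. Fix $d>\delta_1$ and $m>\delta_2$ with $\beta=1-d-m>0$. Let $\phi(x\mid0)=1$ and
$$\phi_n(x\mid1)=1-d-\beta(1-x)^n+((n+1)d+\beta)x^n.$$
This function integrates to one and increases strictly from the value $m$ at zero. Integration gives
$$D_n(\theta)=d\theta+\frac{\beta\,(1-(1-\theta)^{n+1})}{n+1}-\Big(d+\frac\beta{n+1}\Big)\theta^{n+1}.$$
Thus $D_n(\theta)\le d\theta+1/n$, and $D_n(\theta)\to d\theta$ for $\theta<1$. Both conditions on the test hold for large $n$.

Put $\theta_n=n^{-2}$ and $\pi_n=p_-/(p_-+p_+\phi_n(\theta_n\mid1))$. Then $\pi_n<\bar\pi\le q$, $\phi_n(\theta_n\mid1)\to m$, and $0<D_n(\theta_n)\to0$. For large $n$, choose a smooth distribution function $G_n$ with $G_n(0)=0$, $G_n(2w)=1$, and
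$$G_n=\pi_n\ \text{ on }[wD_n(\theta_n),\,w(t-1/n)],\qquad G_n=q\ \text{ on }[wt,\,w].$$
By Lemma A.2, $\theta_n$ is stable. By (1), its utility tends to $\bar U_m=\psi(p_-/(p_-+mp_+))>0$.

Consider any threshold $\theta$. If $D_n(\theta)\le t-1/n$, then $\pi(\theta)\le\pi_n$, so
$$U_{\rm perf}(\theta)\le U(\theta,\theta_n)\le U_{\rm perf}(\theta_n).$$
Otherwise $\theta\ge(t-2/n)/d$. Since $\pi(\theta)\le q$,
$$U_{\rm perf}(\theta)\le p_+q(d\theta+1/n)+\psi(q)(1-\theta).$$
The right side decreases in $\theta$, because $\psi(q)/q\ge\psi(\bar\pi)/\bar\pi=p_+(1-\delta_2)>p_+d$. Therefore
$$\liminf_n\frac{U_{\rm perf}(\theta_n)}{\max U_{\rm perf}}\ge\frac{\bar U_m}{\max\{\bar U_m,\ p_+qt+\psi(q)(1-t/d)\}}.$$
The right side tends to $\rho$ as $d\downarrow\delta_1$ and $m\downarrow\delta_2$. ∎

### B.2 Proof of Theorem 3.2

Condition (A) holds because $v_\theta(0)\le0\le v_\theta(1)$, and (N) holds at the crossing point. The first assertion therefore follows from Theorem 4.2. Under the additional assumptions, optimal policies exist by continuity, and $S(\theta_0)$ has the sign of $w-w^*$.

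*Part 1.* By the first assertion, both inequalities are strict for all pairs exactly when no stable policy is optimal. If $\max U_{\rm perf}=0$, then $\theta=1$ is both stable and optimal. If $w=w^*$, then $g_{\theta_0}(\theta_0)=0$, so $\theta_0$ is stable, and Theorem 4.2 forces $\theta_o=\theta_0$.

Conversely, let $\theta$ be stable and optimal with positive utility. Then $\pi(\theta)>0$, so $\theta$ is interior. Hence $g_\theta(\theta)=0$, which gives $\pi(\theta)<1$. Differentiating and using $g_\theta(\theta)=0$,
$$0=U_{\rm perf}'(\theta)=[p_+H_\theta(1)+p_-H_\theta(0)]\,w\,G'(wD(\theta))\,D'(\theta).$$
So $D'(\theta)=0$, that is, $\theta=\theta_0$. Then $g_{\theta_0}(\theta_0)=0$ gives $w=w^*$.

*Part 2.* No stable policy is optimal, and $S(\theta_0)<0$. Case 1 of Theorem 4.2 applies.

*Part 3.* The continuous function $\theta\mapsto g_\theta(\theta)$ is positive at $\theta_0$. It is negative near zero, where $\pi(\theta)\to0$ and $\phi(\theta\mid1)<\phi(\theta\mid0)$. So there is a stable policy in $(0,\theta_0)$. Its utility is positive by Lemma A.2, so part 1 shows that it is not optimal. Case 2 of Theorem 4.2 applies. ∎

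## C Section 4 proofs

### C.1 Proof of Theorem 4.2

By (N) and the likelihood ratio assumption, $\phi(x\mid y)$ decreases in $y$ for $x<\theta_0$ and increases in $y$ for $x>\theta_0$. Integrating,
$$\theta\preceq\theta'\quad\text{whenever }\theta'\text{ lies weakly between }\theta\text{ and }\theta_0.\tag{2}$$
In particular, $Y_\theta\le Y_{\theta_0}$ for all $\theta$. Condition (N) also shows that $g_\theta(\theta_0)$ has the sign of $S(\theta)$. By Lemma A.2,
$$\theta_s<\theta_0\ \Rightarrow\ S(\theta_s)>0,\qquad\theta_s>\theta_0\ \Rightarrow\ S(\theta_s)<0.\tag{3}$$

Let $\theta_o\ne\theta_s$. By (2) and Lemmas A.1 and A.3, $\theta_s$ does not lie weakly between $\theta_o$ and $\theta_0$. In particular $\theta_s\ne\theta_0$. Three arrangements remain.

*(i) $\theta_o$ lies weakly between $\theta_s$ and $\theta_0$.* Then $Y_{\theta_o}\ge Y_{\theta_s}$, and Lemma A.3 rules out almost sure equality. So $S(\theta_o)>S(\theta_s)$.

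*(ii) $\theta_o<\theta_0<\theta_s$.* Suppose $S(\theta_o)<0$. By Lemma A.2, $g_{\theta_o}<0$ on $(0,\theta_0]$. Together with (A), this gives
$$U(\theta_o,\theta_o)<U(\theta_0,\theta_o)\le U(\theta_0,\theta_0),$$
contradicting optimality. Hence $S(\theta_o)\ge0>S(\theta_s)$, by (3).

*(iii) $\theta_s<\theta_0<\theta_o$.* Here $S(\theta_0)\ge S(\theta_s)>0$, so $g_{\theta_0}>0$ on $[\theta_0,1)$. Then
$$U(\theta_o,\theta_o)\le U(\theta_o,\theta_0)<U(\theta_0,\theta_0),$$
so this arrangement is impossible.

This proves the strict inequality for $S$ and the ordering of the thresholds. The welfare claims follow because $H_\theta(y)$, and hence $W_\theta$, is strictly decreasing in $\theta$. In case 2 of the theorem, $S(\theta_0)\ge S(\theta_s)>0$. Finally, $H_{\theta_0}$ increases in $y$, so Lemma A.1 shows that $Y_{\theta_0}$ is nondecreasing in $w$. ∎

### C.2 Proof of Theorem 4.1

**Sufficiency.** Part 1 follows from Theorem 4.2. For part 2, condition (I) says that any two thresholds are comparable under $\preceq$. If $\theta_s\preceq\theta_o$, apply Lemma A.1. If $\theta_o\preceq\theta_s$, Lemmas A.1 and A.3 give $\theta_o=\theta_s$.

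**A construction.** For skills $i<j$, let $x_{ij}\in(0,1)$ be the unique crossing point of their densities. Set
$$D_{ij}(\theta)=H_\theta(j)-H_\theta(i),\qquad s_{ij}(\theta)=\frac{v_\theta(j)-v_\theta(i)}{u(j)-u(i)}.$$
The gap $D_{ij}$ vanishes at $0$ and $1$. It increases strictly up to $x_{ij}$ and decreases strictly afterwards.

A *fixed* worker has finite cost at only one skill. An *$(i,j)$-switcher with cost $\kappa$* has $c(i)=0$, $c(j)=\kappa$, and infinite cost elsewhere. She chooses $j$ exactly when $wD_{ij}(\theta)\ge\kappa$. Our populations consist of finitely many groups of such workers, with atomless switching costs. Thus $U_{\rm perf}$ is continuous and optimal policies exist.

**Lemma C.1.** *Let $\theta^*\in(0,1)$. Take finitely many pairs $i<j$ with $x_{ij}\ne\theta^*$, and weights $n_{ij}>0$. With $\sigma_{ij}=\operatorname{sign}(x_{ij}-\theta^*)$, put*
$$\Sigma_u=\sum n_{ij}\sigma_{ij},\qquad\Sigma_v=\sum n_{ij}\sigma_{ij}s_{ij}(\theta^*).$$
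*If $\Sigma_u\Sigma_v<0$, then in some population $\theta^*$ is stable, optimal policies exist, and all of them satisfy $S(\theta_o)<S(\theta^*)$.*

*Proof.* Rescale the weights so that the numbers $m_{ij}=n_{ij}/(u(j)-u(i))$ sum to one. Let $d=\operatorname{sign}\Sigma_v$. Choose $J=[\theta^*-r,\theta^*+r]\subset(0,1)$ containing none of the $x_{ij}$. For $\epsilon\in(0,r)$ and $\eta,\beta\in(0,1)$, form the following population:

- for each pair, a mass $\eta m_{ij}$ of $(i,j)$-switchers with cost $wD_{ij}(\tau)$, where $\tau$ is uniform between $\theta^*$ and $\theta^*+d\epsilon$;
- a mass $(1-\eta)\beta$ fixed at $\bar y$, and a mass $(1-\eta)(1-\beta)$ fixed at $\underline y$.

When $\eta=0$, the quantity $g_{\theta^*}(\theta^*)$ is affine in $\beta$, negative at $0$ and positive at $1$. Call its root $\beta_0$. The switchers contribute $O(\eta)$, uniformly in $\epsilon$. So for small $\eta$ there is a root $\beta=\beta_0+O(\eta)$. We use this root, which makes $\theta^*$ stable.

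Uniformly in $\theta$ and $\epsilon$, the function $U_{\rm perf}$ is within $O(\eta)$ of the utility for the population with $\eta=0$ and $\beta=\beta_0$. That utility is continuous and, by Lemma A.2, uniquely maximized at $\theta^*$. Fix $\eta>0$ so small that all optimal policies lie in $J$, for every $\epsilon$.

For $\theta\in J$, a switcher chooses $j$ exactly when $\sigma_{ij}(\theta-\tau)\ge0$. Let $\lambda(\theta)$ be the probability that $\tau$ lies between $\theta^*$ and $\theta$. Passing from $\theta^*$ to $\theta$ moves a fraction $\lambda(\theta)$ of each group of switchers, upwards if $d\sigma_{ij}=1$ and downwards otherwise. Hence
$$S(\theta)-S(\theta^*)=-\eta\lambda(\theta)|\Sigma_u|,\qquad U(\theta^*,\theta)-U(\theta^*,\theta^*)=\eta\lambda(\theta)|\Sigma_v|.$$
At $\theta=\theta^*+d\epsilon$ we have $\lambda=1$, so for small $\epsilon$,
$$U_{\rm perf}(\theta)-U_{\rm perf}(\theta^*)\ge\eta|\Sigma_v|-\|v_\theta-v_{\theta^*}\|_\infty>0.$$
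If instead $\lambda(\theta)=0$, then $U_{\rm perf}(\theta)=U(\theta,\theta^*)\le U_{\rm perf}(\theta^*)$. Every optimal policy therefore has $\lambda>0$, and so has lower mean productivity. ∎

**Necessity of (A).** If (A) fails, then $s_{ij}(\theta^*)<0$ for some pair and some $\theta^*$. By continuity we may take $\theta^*\in(0,1)\setminus\{x_{ij}\}$. Lemma C.1 applies to this single pair.

**Necessity of (N).** Suppose (A) holds and (N) fails. Let $i=\underline y$ and $k=\bar y$. Since $x_{ik}$ is not neutral, some intermediate skill $j$ has $\phi(x_{ik}\mid j)\ne\phi(x_{ik}\mid i)$. Then $x_{ij}\ne x_{jk}$, because a common value would equal $x_{ik}$ and all three densities would agree there. On the open interval $K$ between $x_{ij}$ and $x_{jk}$, we have $\sigma_{ij}=-\sigma_{jk}$.

We claim that $s_{ij}\ne s_{jk}$ somewhere on $K$. Otherwise, writing $u_y=u(y)$ and $\phi_y=\phi(\cdot\mid y)$, differentiation gives
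$$\frac{u_j\phi_j-u_i\phi_i}{u_j-u_i}=\frac{u_k\phi_k-u_j\phi_j}{u_k-u_j}\quad\text{on }K.$$
Subtracting $\phi_j$ from both sides,
$$\frac{u_i(\phi_j-\phi_i)}{u_j-u_i}=\frac{u_k(\phi_k-\phi_j)}{u_k-u_j}.$$
By continuity this holds at $x_{ij}$. There the left side is zero. The right side is not, since $u_k>0$ and $x_{ij}\ne x_{jk}$. This proves the claim.

Choose $\theta^*\in K$ where the two slopes differ, and call them $s>s'$. By (A), $s'\ge0$. Give the corresponding pairs weights $1$ and $n$, where $n>1$ and $ns'<s$. Then $\Sigma_u\Sigma_v=(1-n)(s-ns')<0$, and Lemma C.1 completes part 1.

**Necessity of (I).** The comparison in part 2 implies that in part 1, so we may assume (A) and (N). Suppose (I) fails. Let $D=D_{\underline y\bar y}$, which peaks at $\theta_0$. For $\alpha\in[0,\theta_0]$, define $\alpha^\dagger\in[\theta_0,1]$ by $D(\alpha^\dagger)=D(\alpha)$.

If $H_\alpha-H_{\alpha^\dagger}$ were constant in $y$ for every $\alpha$, each threshold would be equivalent under $\preceq$ to one in $[\theta_0,1]$. Then (2) would give (I). So this difference is nonconstant for some $\alpha$, necessarily in $(0,\theta_0)$. It takes equal values at $\underline y$ and $\bar y$, so it is not nondecreasing. Thus some $i<j$ satisfy $D_{ij}(\alpha)<D_{ij}(\alpha^\dagger)$.

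For small $\epsilon>0$, form the following population:

- a mass $\epsilon$ of $(i,j)$-switchers, with $\kappa/w$ uniform on a fixed closed subinterval of $(D_{ij}(\alpha),D_{ij}(\alpha^\dagger))$;
- a mass $(1-\epsilon)\beta$ fixed at $\bar y$;
- a mass $(1-\epsilon)(1-\beta)$ of $(\underline y,\bar y)$-switchers, with $\kappa/w$ uniform on $[D(\alpha),D(\alpha+\epsilon)]$.

The last group almost surely chooses $\underline y$ at $\alpha^\dagger$ and at every $\theta\le\alpha$. As in Lemma C.1, we can choose $\beta\in(0,1)$ to make $\alpha^\dagger$ stable. By (A), $U_{\rm perf}(\theta)\le v_\theta(\bar y)$ for every $\theta$. For $\theta\le\alpha$, stability gives the further bound
$$U_{\rm perf}(\theta)\le U(\theta,\alpha^\dagger)+O(\epsilon)\le v_{\alpha^\dagger}(\bar y)+O(\epsilon).$$
At $\alpha+\epsilon$ the last group chooses $\bar y$, so $U_{\rm perf}(\alpha+\epsilon)\to v_\alpha(\bar y)$ as $\epsilon\to0$.

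Since $v_\theta(\bar y)$ is continuous and strictly decreasing in $\theta$, these bounds force all optimal policies to converge to $\alpha$. For small $\epsilon$, the first group therefore chooses $i$ under every optimal policy and $j>i$ under the stable policy $\alpha^\dagger$. This violates the comparison in part 2. ∎

### C.3 Proof of Proposition 4.3

Put $\epsilon=w/\gamma\le1$, $\theta=e^{-t}$, and $b=1/a\in[\frac12,1]$. Then $H_\theta(y)=1-e^{-t(y+1)}$. The worker's objective is strictly concave, so $U_{\rm perf}$ is continuous and optimal policies exist. Her choice $Y$ solves
$$Y=Y^{\rm base}+\epsilon te^{-t(Y+1)}.\tag{4}$$
Thus $Y>b$ exactly when $Y^{\rm base}>b-\epsilon te^{-t(1+b)}$. The qualified share is $1-b+\epsilon te^{-t(1+b)}$, with value $1-b$ at $\theta\in\{0,1\}$. It is uniquely maximized at $t_b=1/(1+b)$. It suffices to find $b\in(\frac12,1)$ for which $t_b$ is stable but not optimal.

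*Stability.* At $t=t_b$, set $Z=t(Y-b)$, so that $t(Y+1)=1+Z$ and $u(Y)=aZ/t$. By Lemma A.2, $t_b$ is stable exactly when
$$M(b,\epsilon):=\mathbb E[Z(1+Z)e^{-Z}]=0.$$
At $\epsilon=0$, the variable $Z$ is uniform on $[-\frac b{1+b},\frac{1-b}{1+b}]$. Clearly $M(1,0)<0$. For $b=\frac12$ the interval is symmetric, and $(1+z)e^{-z}>(1-z)e^z$ on $(0,1)$, so $M(\frac12,0)>0$. By continuity, for each small $\epsilon$ there is a root $b\in(\frac12,1)$.

*Non-optimality.* From (4) and the definition of $v$,
$$\partial_tY=-\frac{\epsilon Ze^{-1-Z}}{1+\epsilon t^2e^{-1-Z}},\qquad\partial_yv_\theta(Y)=a\,[1+(Z-1)e^{-1-Z}].$$
At a stable point the direct effect of $t$ on utility vanishes. Subtracting a multiple of $M=0$, we obtain
$$\frac{dU_{\rm perf}}{dt}=-\frac{a\epsilon}{e}\Big(\mathbb E[Ze^{-Z}R(Z)]+O(\epsilon)\Big),\tag{5}$$
uniformly in $b$, where
$$R(z)=1+(z-1)e^{-1-z}-(1-e^{-1})(1+z).$$

We have $R(0)=0$ and $R'(0)=3/e-1>0$. On $[-\frac12,\frac12]$, we also have $R''=(z-3)e^{-1-z}<0$ and $R'''=(4-z)e^{-1-z}>0$. Let $0<z\le\frac12$. Concavity gives $R(-z)<0$, and convexity of $R'$ gives $R(z)-R(-z)\ge2zR'(0)>0$. Hence $h(z)=ze^{-z}R(z)$ satisfies
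$$h(-z)>0,\qquad h(z)+h(-z)>zR(-z)(e^{-z}-e^z)>0.$$

At $\epsilon=0$, the support of $Z$ lies in $[-\frac12,\frac12]$ and extends at least as far to the left of zero as to the right. So $\mathbb E\,h(Z)>0$ for every $b\in[\frac12,1]$. By compactness, this expectation stays bounded away from zero for small $\epsilon$. The derivative (5) is therefore nonzero, and the stable policy $t_b$ is not optimal. ∎
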